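# Computing Tolerance and Numerical Derivatives at Extremum Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Standard errors in models with discontinuous moment functions are often computed from a finite-difference Jacobian evaluated at the estimate. The known conditions on the step size $\epsilon_n$ make the finite difference accurate on a whole neighborhood of the true parameter. This paper asks what is needed at the point that the optimization routine returns. First, we show that the parameters which minimize the norm of the sample moment to within a tolerance $\tau_n$ can be covered by a bounded expected number of balls of radius $\max\{1/n,n\tau_n^2\}$. Second, a local event that is unlikely on every fixed ball of this radius is also unlikely at the estimator. Both results allow for overidentification and misspecification. Third, at an exact GMM estimator the numerical derivative needs only $\epsilon_n\to0$ and $n\epsilon_n\to\infty$, and its noise has the same order as at the true parameter. This removes a factor $\log n$ from the step size condition for bounded moments, and a power of $n$ for heavy-tailed moments. Fourth, we find necessary and sufficient joint conditions on the step size and the tolerance for quantile and frequency-simulator moments. With bounded instruments the condition is $n\epsilon_n/\log(2+n\tau_n)\to\infty$.

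JEL Classification: C13; C14; C26

Keywords: Numerical derivative, computing tolerance, discontinuous moments, approximate minimizers

## 1 Introduction

In instrumental variable quantile regression and in estimation with frequency simulators, the sample moment is a step function of the parameter. The Jacobian in the asymptotic variance is then commonly estimated by a finite difference with a step size $\epsilon_n\to0$. If the true parameter were known, consistency would require only $n\epsilon_n\to\infty$. In practice the difference is taken at the output of a routine that has searched the same data and stopped within some tolerance $\tau_n$ of the minimum. When the step is small, there are many parameter values, well inside the sampling error of the estimator, at which the finite difference is badly wrong. We ask whether minimization can lead the estimator to one of them. The question has force because a minimizer of a rough function is drawn toward its local fluctuations.

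Existing general results avoid the question by uniformity. Powell (1984), Pakes and Pollard (1989) and Newey and McFadden (1994) take $\epsilon_n$ to be at least of order $n^{-1/2}$, as does the distribution theory of Kato (2012). The weakest general condition that we know of is $n\epsilon_n/\log n\to\infty$, obtained for bounded moments by Hong, Mahajan, and Nekipelov (2010, Theorem 2). They remark that restricting attention to a polynomially shrinking neighborhood does not remove the logarithm. This agrees with the oscillation behavior of the empirical process (Mason, Shorack, and Wellner (1983)). When only finitely many moments exist, uniform results require $n\epsilon_n$ to grow like a power of $n$ (Einmahl and Mason (2005)).

Two ways around uniformity are classical. For a sample quantile one can work with spacings (Bloch and Gastwirth (1968)). In general one can change the point of evaluation by Le Cam's discretization (Van der Vaart (1998, Section 5.7)). Neither describes the derivative at a GMM estimate itself. Exact minimizers of discontinuous criteria are computed by Chen and Lee (2018), and their higher-order properties are studied by Franguridi, Gafarov, and Wüthrich (2020) and Imaizumi and Ota (2027). Andrews (1997) studies stopping rules for GMM. We have not found earlier work that determines the admissible step size from the tolerance.

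We find that uniformity is needed only over a ball of radius $\max\{\epsilon_n,n\tau_n^2\}$, even if the sampling error of the estimator is far larger. At an exact minimizer, or at a two-step GMM estimator, $n\epsilon_n\to\infty$ is therefore enough. For threshold moments we obtain the exact condition under which every point within tolerance gives a consistent derivative. With bounded instruments, $n\epsilon_n$ must dominate $\log(2+n\tau_n)$. Thus the familiar $\log n$ is the price of a loose tolerance. With instruments of tail index $s$, it must dominate $(n\tau_n)^{1/s}$ under exact identification. Under overidentification, for $\tau_n=O(n^{-5/6})$, it must dominate $(n\tau_n)^{2/s}$.

The main step is to count approximate minimizers. If a small ball nearly contains the minimum, then redrawing the few observations with jumps near that ball makes it contain the minimum of a slightly modified criterion, with probability bounded away from zero. Only boundedly many separated balls can do so at once. Comparing near extrema with exact extrema through a change of mean is in the spirit of Molchan (1999), who studies Gaussian fields with stationary increments. Our bound on selection effects resembles in form the max-information bounds of Dwork et al. (2015), but the estimator here is not randomized.

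## 2 Approximate minimizers of non-smooth sample functions

### 2.1 Definitions and assumptions

Let $W_1,\dots,W_n$ be i.i.d., let $\Theta\subset\mathbb R^d$ be compact, and let $g(w,\theta)\in\mathbb R^q$ be defined for $\theta\in\mathbb R^d$. Write $g(\theta)=Eg(W,\theta)$ and $\hat g(\theta)=n^{-1}\sum_ig(W_i,\theta)$. Norms are Euclidean, and a fixed weighting matrix is absorbed into $g$. A routine with tolerance $\tau\ge0$ may return any point of
$$\hat\Theta(\tau)=\Big\{\theta\in\Theta:\|\hat g(\theta)\|\le\inf_\Theta\|\hat g\|+\tau\Big\}.$$
Let $B(\theta,r)$ be the open ball of radius $r$ around $\theta$, and let
$$A(\theta,r)=\{w: g(w,\cdot)\text{ is not constant on }B(\theta,r)\}.$$
We maintain the usual measurability and separability conventions of empirical process theory.

**ASSUMPTION 1.** *Each coordinate of $g(\cdot,\theta)$, $\theta\in\mathbb R^d$, ranges over a VC-subgraph class. There are an envelope $F\ge\max\{1,\sup_\theta\|g(\cdot,\theta)\|\}$ and constants $C_1\ge1$ and $s\in(2d,\infty]$ such that for all $\theta\in\Theta$, $r>0$ and $t\ge1$,*
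$$P(F(W)\ge t)\le C_1t^{-s},\qquad P(W\in A(\theta,r),\,F(W)\ge t)\le C_1rt^{-s}.$$
*The case $s=\infty$ means that $F$ is bounded and $P(W\in A(\theta,r))\le C_1r$.*

**ASSUMPTION 2.** *There are a closed cone $\mathcal C\subset\mathbb R^q$ and constants $c_1,r_0>0$ with the following property. For each unit vector $a\in\mathcal C$, $\theta\in\Theta$ and $r\le r_0$, there is a function $h$ that vanishes off $A(\theta,r)$ and satisfies $|h|\le1$, $Eh(W)=0$ and*
$$E\big[h(W)\,a'(g(W,\vartheta)-g(W,\theta))\big]\ge c_1r\quad\text{for all }\vartheta\in\Theta\text{ with }r\le\|\vartheta-\theta\|\le r_0.$$

This is a nondegeneracy condition. It says that reweighting the observations with jumps near $\theta$ can favor $\theta$ over its competitors. Our general results concern the set
$$\hat\Theta_{\mathcal C}(\tau)=\{\theta\in\hat\Theta(\tau):\operatorname{dist}(\hat g(\theta),\mathcal C)\le\tau\}.$$
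In the leading case $\mathcal C=\mathbb R^q$, this is $\hat\Theta(\tau)$. If $\mathcal C=\{0\}$, Assumption 2 is vacuous and we obtain the set of approximate roots $\{\theta\in\Theta:\|\hat g(\theta)\|\le\tau\}$. Intermediate cones serve to accommodate dummy regressors.

**ASSUMPTION 3.** *One of the following holds.*

*(a) $\inf_\Theta\|g(\theta)\|>0$.*

*(b) $q\ge d$, $g(\theta_0)=0$, and for some $c>0$ and all $\theta\in\Theta$ we have $\|g(\theta)\|\ge c\|\theta-\theta_0\|$ and $\operatorname{Var}g(W,\theta)\ge cI$.*

**Example: threshold moments.** Let $W=(Y,X,Z,\alpha)$ and
$$g(W,\theta)=Z\,(1\{Y\le X'\theta\}-\alpha).\tag{2.1}$$
Here $\alpha\in[0,1]$, and $X$ is bounded with first coordinate equal to one. Either $Z$ is bounded or $P(\|Z\|\ge t)=O(t^{-s})$ for some $s>2d$. The density of $Y$ given $(X,Z,\alpha)$ is bounded, and it is bounded away from zero on bounded intervals, uniformly in the conditioning variables.

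A constant $\alpha$ gives instrumental variable quantile regression. If $\alpha$ is an observed binary choice and $Y$ is a simulation draw, we obtain the frequency simulator of McFadden (1989). Put $\Sigma(a)=E[(a'Z)^2XX']$.

**LEMMA 1.** *Model (2.1) satisfies Assumption 1. It satisfies Assumption 2 for every closed cone $\mathcal C$ such that $\Sigma(a)$ is nonsingular for all nonzero $a\in\mathcal C$.*

### 2.2 The size of the set of approximate minimizers

Define the radius associated with a tolerance by
$$\omega(\tau)=\tau\ \text{ if }\mathcal C=\{0\},\qquad\omega(\tau)=n\tau^2\ \text{ otherwise}.$$

**THEOREM 1.** *Under Assumptions 1–3 there is a constant $C$ such that, for all $n\ge2$, $r\ge1/n$ and $\tau\ge0$, the expected number of balls of radius $r$ needed to cover $\hat\Theta_{\mathcal C}(\tau)$ is at most $C(1+\omega(\tau)/r)^d$.*

### 2.3 Local statistics evaluated at the estimator

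Call a statistic $T_n(\theta)$ *$r$-local* if it depends on the sample only through the unordered collection of observations that lie in $A(\theta,r)$.

**THEOREM 2.** *Suppose that Assumptions 1–3 hold and fix $k\in(2d,s)$. There is a constant $C$ such that, for all $n\ge2$, $r\ge1/n$, $\tau\ge0$, $x\in\mathbb R$ and every $r$-local statistic,*
$$P\Big(\sup_{\hat\Theta_{\mathcal C}(\tau)}T_n>x\Big)\le C\Big(1+\frac{\omega(\tau)}r\Big)^d\Big[\sup_{\theta\in\Theta}P\Big(\sup_{B(\theta,r)\cap\Theta}T_n>x\Big)\Big]^{1-2d/k}.$$

On the right-hand side the supremum over locations is outside the probability. A union bound over a root-$n$ neighborhood would cost a factor $(1+1/(\sqrt n\,r))^d$, which can be of order $n^{d/2}$. For an exact minimizer the theorem replaces this factor by a constant. It does not require the estimator to be unique or, under Assumption 3(a), to converge.

## 3 Estimation of derivatives at the estimator

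### 3.1 Weak sufficient conditions for consistency

Let $L^{\epsilon}_{1,p}\hat g(\theta)$ be the matrix whose $j$th column is $\epsilon^{-1}\sum_{l=-p}^pc_l\,\hat g(\theta+l\epsilon e_j)$. The $c_l$ are the central difference weights that are exact for polynomials of degree $2p$. In particular $\sum c_l=0$ and $\sum lc_l=1$. The sampling noise
$$D_n(\theta)=\|L^{\epsilon_n}_{1,p}\hat g(\theta)-L^{\epsilon_n}_{1,p}g(\theta)\|$$
is $r$-local for every $r>p\epsilon_n$.

**THEOREM 3.** *Suppose that Assumptions 1–3 hold, $\epsilon_n\to0$ and $n\epsilon_n\to\infty$. Put $\omega_n=\omega(\tau_n)$ and $D_n^*=\sup_{\hat\Theta_{\mathcal C}(\tau_n)}D_n$.*

*(i) If $\omega_n=O(\epsilon_n)$, and in particular if $\tau_n=O(1/n)$, then $D_n^*=O_p((n\epsilon_n)^{-1/2})$.*

*(ii) If $s=\infty$, then with $\ell_n=\log(2+\omega_n/\epsilon_n)$,*
$$D_n^*=O_p\Big(\sqrt{\ell_n/(n\epsilon_n)}+\ell_n/(n\epsilon_n)\Big).$$

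*(iii) If $s<\infty$ and $(n\omega_n)^{1/s}=o(n\epsilon_n)$, then $D_n^*=o_p(1)$.*

The condition $n\epsilon_n\to\infty$ is needed even at a known parameter with nonzero Jacobian. If $n\epsilon_n$ is bounded, then with probability bounded away from zero no observation lies in $A(\theta,(p+1)\epsilon_n)$, and the finite difference vanishes.

### 3.2 Necessary and sufficient conditions for threshold moments

**ASSUMPTION 4.** *Model (2.1) and Assumption 3(b) hold. The point $\theta_0$ is interior to $\Theta$, and $g$ is twice continuously differentiable near it, with Jacobian $G$ at $\theta_0$. If $q>d$, then $\Sigma(a)$ is nonsingular for at least one $a$ with $a'G=0$.*

The last requirement concerns a single vector $a$, so $X$ and $Z$ may share dummy variables. The next lemma removes the cone from our statements.

**LEMMA 2.** *Suppose that Assumption 4 holds and $\tau_n=o(n^{-1/2})$. For every $\delta>0$ there are a constant $K$ and a cone $\mathcal C$ satisfying Assumption 2, with $\mathcal C=\{0\}$ if $q=d$, such that*
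$$\liminf_nP\big(\hat\Theta(\tau_n)\subset\hat\Theta_{\mathcal C}(\tau_n+K/n)\big)\ge1-\delta.$$
*If $q>d$, then also $1/\inf_\Theta\|\sqrt n\,\hat g\|=O_p(1)$.*

**THEOREM 4.** *Suppose that Assumption 4 holds, $\tau_n=o(n^{-1/2})$, $\epsilon_n\to0$ and $n\epsilon_n\to\infty$. Consider the property*
$$\sup_{\theta\in\hat\Theta(\tau_n)}\|L^{\epsilon_n}_{1,p}\hat g(\theta)-G\|\xrightarrow{p}0.\tag{3.1}$$

*(i) If $Z$ is bounded, (3.1) holds if and only if $n\epsilon_n/\log(2+n\tau_n)\to\infty$.*

*(ii) If $P(\|Z\|\ge t)\asymp t^{-s}$ as $t\to\infty$ and $q=d$, (3.1) holds if and only if $(n\tau_n)^{1/s}=o(n\epsilon_n)$.*

*(iii) If $P(\|Z\|\ge t)\asymp t^{-s}$, $q>d$ and $\tau_n=O(n^{-5/6})$, (3.1) holds if and only if $(n\tau_n)^{2/s}=o(n\epsilon_n)$.*

Every tolerance $\tau_n=o(n^{-1/2})$ gives the estimator the same limit distribution (Pakes and Pollard (1989)). These tolerances are not equivalent for its standard error. Take $\tau_n=n^{-3/4}$ in part (i) or (ii). Some estimator that is first-order equivalent to the exact one then has an inconsistent numerical derivative, unless $n\epsilon_n$ dominates $\log n$ or $n^{1/(4s)}$, respectively. Hence no argument that uses only the first-order behavior of the estimator can deliver Theorem 3(i).

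## 4 Applications

### 4.1 GMM with an estimated weighting matrix

An estimated weighting matrix acts like a tolerance of order $1/n$.

**COROLLARY 1.** *Let $\hat\theta$ minimize $\hat g'\hat\Omega\hat g$ over $\Theta$, where $\hat\Omega=\Omega+O_p(n^{-1/2})$ and $\Omega$ is positive definite. Suppose that $\Omega^{1/2}g$ satisfies Assumption 4 and that $g$ has $2p+1$ continuous derivatives near $\theta_0$. If $\epsilon_n\to0$ and $n\epsilon_n\to\infty$, then*
$$L^{\epsilon_n}_{1,p}\hat g(\hat\theta)-\frac{\partial g(\theta_0)}{\partial\theta'}=O_p\big((n\epsilon_n)^{-1/2}+\epsilon_n^{2p}\big).$$

*Proof.* We may take $\Omega=I$. Then $\|\hat g(\hat\theta)\|\le(1+O_p(n^{-1/2}))\inf\|\hat g\|$, and $\inf\|\hat g\|\le\|\hat g(\theta_0)\|=O_p(n^{-1/2})$. So $\hat\theta$ is within tolerance $O_p(1/n)$, and Lemma 2 and Theorem 3(i) bound the noise. The remaining error is $O(\epsilon_n^{2p}+\|\hat\theta-\theta_0\|)$, where $\hat\theta-\theta_0=O_p(n^{-1/2})$. □

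### 4.2 The maximum score estimator

Let $\alpha$ be a binary outcome, let $-Y$ be the regressor with unit coefficient, and set $Z=2\alpha-1$ in (2.1). Then $|\hat g(\theta)|$ is the misclassification rate, and $\hat\Theta(0)$ is the set of maximum score estimators of Manski (1975). The lower bound on the density gives Assumption 3(a). If $E[XX']$ is nonsingular, we can take $\mathcal C=\mathbb R$.

By Theorem 1, in any fixed dimension all maximum score estimators lie in $O_p(1)$ balls of radius $1/n$. Theorem 2 applies at every scale from $1/n$ upward. The example also shows that Theorem 2 cannot be strengthened to an equality of limit laws. All small increments of the misclassification rate are nonnegative at an interior estimate, which is not typical of a fixed point.

## 5 Conclusion

Exact minimization of a discontinuous moment criterion does not find the rare parameter values at which a finite difference fails. A loose tolerance can admit them, and Theorem 4 says when it does. The necessary conditions concern the worst point within tolerance, so a particular routine may do better. They mark the boundary of validity, and steps that minimize mean squared error are much larger. We have assumed a fixed dimension and tail index $s>2d$. For heavy-tailed overidentified models we have proved sharpness only when $\tau_n=O(n^{-5/6})$.

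## A Proofs

Fix $k\in(2d,s)$ and write $S=n\hat g$. Constants $c,C$ may change from line to line and do not depend on $n,r,\tau,\theta$. A set is $r$-separated if its points are at distance at least $r$ from one another.

Assumption 1 gives $E[F^k1_{A(\theta,r)}]\le Cr$. Theorem 2.14.1 of Van der Vaart and Wellner (1996) and Rosenthal's inequality give, for a VC class with envelope $\tilde F$,
$$E\sup_f\Big|\sum_{i\le n}(f(W_i)-Ef)\Big|^k\le C\big\{(nE\tilde F^2)^{k/2}+nE\tilde F^k\big\}.\tag{A.1}$$
For the coordinates of $g(\cdot,\vartheta)1_{A(\theta,r)}$ with $r\ge1/n$, the right-hand side is at most $C(nr)^{k/2}$.

### A.1 Proof of Lemma 1

Half-spaces form a VC class. Adding or multiplying by a fixed function preserves the VC-subgraph property (Van der Vaart and Wellner (1996, Lemma 2.6.18)). With $U=Y-X'\theta$ we have $A(\theta,r)\subset\{|U|\le r\|X\|\}$. The upper bound on the density now gives Assumption 1 with $F=\max\{1,\|Z\|\}$.

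For $r\le1$, let $p_+$ and $p_-$ be the probabilities, given $(X,Z,\alpha)$, of the events $I_+=\{0<U<r\|X\|\}$ and $I_-=\{-r\|X\|<U\le0\}$. Set
$$h=\operatorname{sign}(a'Z)\min\{p_+,p_-\}\,(1_{I_+}/p_+-1_{I_-}/p_-).$$
Then $|h|\le1$, $Eh=0$, and $h$ vanishes off $A(\theta,r)$. The product $h\,a'(g(W,\vartheta)-g(W,\theta))$ is nonnegative. By the density bounds its conditional mean is at least
$$c|a'Z|\min\{|X'(\vartheta-\theta)|,\,r\|X\|\}.$$
If $\|\vartheta-\theta\|\ge r$, this is at least $cr|a'Z||u'X|$, where $u$ is the unit vector along $\vartheta-\theta$. Finally, $E|a'Z||u'X|$ is continuous and positive on the compact set of pairs of unit vectors $a\in\mathcal C$, $u\in\mathbb R^d$. □

### A.2 Three auxiliary lemmas

Fix $\theta\in\Theta$ and $1/n\le r\le r_1:=\min\{r_0,1/(8C_1)\}$. Put
$$\lambda=nr,\quad B=B(\theta,r)\cap\Theta,\quad A=A(\theta,2r),\quad\pi=P(W\in A),\quad M_0=\lceil8C_1\lambda\rceil.$$
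Then $\pi\le2C_1r\le1/4$ and $4n\pi\le M_0\le n$.

Generate the unordered sample as follows. Draw $N\sim\text{Binomial}(n,\pi)$. Independently, draw i.i.d. sequences $W_i^1$ and $W_i^0$ from the laws of $W$ given $A$ and given $A^c$. The sample is $W_1^1,\dots,W^1_N,W^0_1,\dots,W^0_{n-N}$. With $g^0(\cdot)=Eg(W_1^0,\cdot)$, define for $M_0\le M\le n$
$$S_M=\sum_{i\le n-M}g(W_i^0,\cdot)+nE[g(W,\cdot)1_A]+(M-n\pi)g^0,\qquad\bar S=S_{M_0}.$$
All the $S_M$ are measurable with respect to $\mathcal O=\sigma(W_i^0:i\le n-M_0)$. Only the middle term varies on $B$, so
$$\|S_M(\vartheta)-S_M(\theta)\|\le C\lambda\quad\text{for }\vartheta\in B.\tag{A.2}$$
On $\{N\le M\}$,
$$S-S_M=\Big[\sum_{i\le N}g(W_i^1,\cdot)-nE[g(W,\cdot)1_A]\Big]+\sum_{n-M<i\le n-N}(g(W_i^0,\cdot)-g^0)-(N-n\pi)g^0.\tag{A.3}$$
Let $\Delta_M=1\{N\le M\}\sup_\Theta\|S-S_M\|$. By (A.3), $(N,\Delta_M)$ is independent of $S_M$. By (A.1), $E\Delta_M^k\le CM^{k/2}$. Since $P(N>M)\le1/4$, there is a constant $C_0$ such that
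$$P\Big(\sup_\Theta\|S-S_M\|\le C_0\sqrt M\ \Big|\ S_M\Big)\ge1/2.\tag{A.4}$$

**LEMMA 3.** *There is a random variable $V\ge0$ with $EV^k\le C$ and the following properties.*

*(i) Let $\gamma$ be a functional with $|\gamma(f_1)-\gamma(f_2)|\le3\sup_\Theta\|f_1-f_2\|$, and let $H(x)=P(\gamma(S)\le x)$. For every $\eta$ and every event $\mathcal E$ determined by $V$ and the observations in $A$,*
$$P(\mathcal E,\ \gamma(S)\le\eta)\le2E\big[1_{\mathcal E}H(\eta+V\sqrt\lambda)\big].$$

*(ii) If $V<\sqrt\lambda$, then $3\sup_\Theta\|S-\bar S\|\le V\sqrt\lambda$.*

*(iii) For all $\vartheta\in B$, $\|S(\vartheta)-S(\theta)\|\le(C+V)\lambda$.*

*Proof.* Let $M^*=\max\{N,M_0\}$ and
$$V=\big(3\Delta_{M^*}+3C_0\sqrt{M^*}+|N-n\pi|\big)/\sqrt\lambda.$$
When $N>M_0$, the middle sum in (A.3) with $M=M^*$ is empty. Hence (A.1) gives $EV^k\le C$. For the same reason, $(M^*,\Delta_{M^*},V)$ and the observations in $A$ are jointly independent of $\mathcal O$.

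Let $H_M(x)=P(\gamma(S_M)\le x)$. This independence gives
$$P(\mathcal E,\ \gamma(S)\le\eta)\le E[1_{\mathcal E}H_{M^*}(\eta+3\Delta_{M^*})].$$
By (A.4), $H_M(x)\le2H(x+3C_0\sqrt M)$ for each fixed $M$. This proves (i). If $N>M_0$, then $|N-n\pi|\ge\lambda$ and so $V\ge\sqrt\lambda$, which proves (ii). Part (iii) follows from (A.2) and $\lambda\ge1$. □

The functional of main interest measures how far $B$ is from containing a minimizer:
$$\gamma_{\theta,r}(f)=\inf_{\vartheta\in B(\theta,r)\cap\Theta}\big\{\|f(\vartheta)\|+\operatorname{dist}(f(\vartheta),\mathcal C)\big\}-\inf_\Theta\|f\|.$$
It has the Lipschitz property required in Lemma 3.

**LEMMA 4.** *Let $\mathcal C\ne\{0\}$. There are a constant $J$ and nonempty sets $\Xi_1,\dots,\Xi_J\subset\Theta$, determined by $S$ and not depending on $(\theta,r)$, with the following property. For each $t\ge1$ there are constants $b_0,\lambda_0,c_0>0$ such that, if $\lambda\ge\lambda_0$,*
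$$c_0\,P\Big(\gamma_{\theta,r}(\bar S)\le t\sqrt\lambda,\ \inf_B\|\bar S\|\ge b_0\sqrt\lambda\Big)\le P\big(\Xi_\nu\subset B(\theta,2r)\text{ for some }\nu\big).$$

*Proof. Step 1: the sets.* Choose $C_3$ so that $E[F1_{A(\vartheta,r)}]\le C_3r$ for all $\vartheta\in\Theta$ and $r>0$. Let $\kappa=\min\{1/10,\,c_1/(10C_3)\}$. Take a finite $\kappa/2$-net of the unit vectors of $\mathcal C$. For $a$ in the net, put
$$K_a=\big\{x:\big\|x-\|x\|a\big\|\le\kappa\|x\|\big\},\qquad\Phi_a(x)=\|x\|+\kappa\operatorname{dist}(x,K_a).$$
The function $\Phi_a$ is positively homogeneous and 2-Lipschitz. Partition $\Theta$ into finitely many pieces of diameter at most $r_0$. For each $a$ and each piece, take the set of points of the piece where $\Phi_a(S(\cdot))$ is within $1/2$ of its infimum over the piece. These sets are the $\Xi_\nu$.

*Step 2: a candidate.* Condition on a realization of $\mathcal O$ in the event on the left of the claim, and write $x(\cdot)=\bar S(\cdot)/\sqrt\lambda$. There is $\theta_*\in B$ such that, with $\rho=\|x(\theta_*)\|\ge b_0$,
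$$\inf_\Theta\|x\|\ge\rho-t-1,\qquad\operatorname{dist}(x(\theta_*),\mathcal C)\le t+1.$$
For nonzero vectors $u,z$,
$$\big\|u/\|u\|-z/\|z\|\big\|\le2\|u-z\|/\|u\|.\tag{A.5}$$
So if $b_0\ge4(t+1)/\kappa$, then $x(\theta_*)\in K_a$ for some $a$ in the net. Let $h$ be the function of Assumption 2 for $(a,\theta_*,r)$. It vanishes off $A$, because $B(\theta_*,r)\subset B(\theta,2r)$. Put $v(\cdot)=E[h(W)g(W,\cdot)]/r$, so that $\|v\|\le C_3$.

*Step 3: a change of measure.* Let $b$ be a constant to be chosen, let $\lambda_0\ge b^2$, and put $\beta=b/\sqrt\lambda\le1$. Tilt the law by the density $\Lambda=\prod_{i\le N}(1+\beta h(W_i^1))$. This leaves the laws of $N$ and of the $W_i^0$ unchanged. The observations in $A$ become those of an i.i.d. sample from $(1+\beta h)\,dP$.

The first bracket in (A.3) now has mean $b\sqrt\lambda\,v$. Since $1+\beta h\le2$, inequality (A.1) gives a constant $C_2$, *not depending on $b$*, such that the event
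$$N\le M_0,\qquad\sup_\Theta\|S-\bar S-b\sqrt\lambda\,v\|\le C_2\sqrt\lambda\tag{A.6}$$
has tilted probability at least $1/2$. By (A.3), for given $h$ this event involves only variables independent of $\mathcal O$. Also $E\Lambda^2=(1+\beta^2Eh^2)^n\le e^{C_1b^2}$. By the Cauchy–Schwarz inequality, (A.6) has conditional probability at least $c_0=e^{-C_1b^2}/4$ under the original law.

*Step 4: the candidate beats all distant competitors.* Suppose that (A.6) holds and write $y=(S-\bar S)/\sqrt\lambda$. Then $\|y\|\le\bar y:=C_3b+C_2$. Let $\vartheta$ lie in the same piece as $\theta_*$, with $\|\vartheta-\theta_*\|\ge r$. Assumption 2 gives $a'(y(\vartheta)-y(\theta_*))\ge c_1b-2C_2$. We bound from below the margin
$$\mu=\big\{\Phi_a(S(\vartheta))-\Phi_a(S(\theta_*))\big\}/\sqrt\lambda.$$

Suppose first that the direction of $x(\vartheta)$ is within $3\kappa$ of $a$. We use
$$\|u\|+\frac{u'z}{\|u\|}\le\|u+z\|\le\|u\|+\frac{u'z}{\|u\|}+\frac{\|z\|^2}{2\|u\|}.\tag{A.7}$$
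It yields
$$\Phi_a(S(\vartheta))/\sqrt\lambda\ge\rho-t-1+a'y(\vartheta)-3\kappa\bar y,$$
$$\Phi_a(S(\theta_*))/\sqrt\lambda\le\rho+a'y(\theta_*)+2\kappa\bar y+\bar y^2/(2\rho).$$
Since $5\kappa\bar y\le(c_1b+C_2)/2$, we get
$$\mu\ge c_1b/2-3C_2-t-1-\bar y^2/(2\rho).$$

Otherwise (A.5) gives $\operatorname{dist}(x(\vartheta),K_a)\ge\kappa\|x(\vartheta)\|$. The Lipschitz property then yields
$$\mu\ge(1+\kappa^2)(\rho-t-1)-\rho-4\bar y\ge\kappa^2\rho-2(t+1)-4\bar y.$$

Choose $b=2(3C_2+t+3)/c_1$, and then choose $b_0$ large. In both cases $\mu\ge1$. The set $\Xi_\nu$ for this $a$ and this piece is therefore contained in $B(\theta_*,r)\subset B(\theta,2r)$. Integrating over $\mathcal O$ completes the proof. □

**LEMMA 5.** *If $\{\theta_j\}\subset\Theta$ is $r$-separated and $u\ge r\ge1/n$, then $\sum_jP(\|\hat g(\theta_j)\|\le u)\le C(u/r)^d$.*

*Proof.* There are at most $C\max\{1,r^{-d}\}\le Cn^d$ points. Under Assumption 3(a) this proves the claim when $u\ge\frac12\inf\|g\|$. For smaller $u$ each probability is at most $Cn^{-k/2}$, and $k>2d$.

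Under Assumption 3(b), the variance of $g(W,\theta)$ is bounded below and its $k$th moment is bounded, with $k>2$. Its characteristic function at $z$ therefore has modulus at most $e^{-c\|z\|^2}$ for $\|z\|\le c$, uniformly in $\theta$. The inequality of Esseen (1968) states that, for any random vector $\xi$,
$$\sup_xP(\|\xi-x\|\le1)\le C\int_{\|z\|\le c}|Ee^{iz'\xi}|\,dz.$$
Put $\sigma=\max\{u,n^{-1/2}\}$. It follows that the sum over either half of the sample falls in any given ball of radius $nu$ with probability at most $C\min\{1,\sqrt n\,u\}^q\le C(u/\sigma)^d$.

Let $\delta_j=\|\theta_j-\theta_0\|$. If $\delta_j/\sigma$ exceeds a large constant and $\|\hat g(\theta_j)\|\le u$, then one of the two centered half-sample sums has norm at least $cn\delta_j$. This has probability at most $C(\delta_j/\sigma)^{-k}$. Conditioning on that half gives, for all $j$,
$$P(\|\hat g(\theta_j)\|\le u)\le C(u/\sigma)^d(1+\delta_j/\sigma)^{-k}.$$
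Finally, $\sum_j(1+\delta_j/\sigma)^{-k}\le C(\sigma/r)^d$. □

### A.3 Proof of Theorem 1

For an $r$-separated set $\{\theta_j\}\subset\Theta$, write $\gamma_j=\gamma_{\theta_j,r}$ and $H_j(\eta)=P(\gamma_j(S)\le\eta)$. Let $B_j,V_j,\bar S_j$ be the objects of Section A.2 at $\theta_j$. Let $\Psi(r,\eta)$ be the supremum of $\sum_jH_j(\eta)$ over all such sets. We prove that, with $\lambda=nr\ge1$,
$$\Psi(r,\eta)\le\begin{cases}C(1+\eta/\lambda)^d&\text{if }\mathcal C=\{0\},\\ C(1+\eta^2/\lambda)^d&\text{otherwise.}\end{cases}\tag{A.8}$$
This implies the theorem. The balls around a maximal $r$-separated set cover $\Theta$, and a ball that meets $\hat\Theta_{\mathcal C}(\tau)$ has $\gamma_j(S)\le2n\tau$. For $r>r_1$ the number of points is bounded and (A.8) is trivial.

*The case $\mathcal C=\{0\}$.* Here $\gamma_j(S)\le\eta$ implies $\inf_{B_j}\|S\|\le\eta$. Lemma 3(iii) then gives $\|S(\theta_j)\|\le\eta+(C+V_j)\lambda$. Split the range of $V_j$ dyadically and apply Lemma 3(i) to the functional $f\mapsto\|f(\theta_j)\|$. We obtain
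$$H_j(\eta)\le C\sum_{l\ge0}2^{-lk}P\big(\|S(\theta_j)\|\le\eta+(C+2^{l+1})\lambda\big).$$
Summing over $j$ by Lemma 5 proves (A.8).

*The case $\mathcal C\neq\{0\}$.* For $\tilde r\ge r$,
$$\Psi(r,\eta)\le C(\tilde r/r)^d\,\Psi(\tilde r,\eta).\tag{A.9}$$
To see this, cover $\Theta$ by the balls around a maximal $\tilde r$-separated set. A small ball with $\gamma\le\eta$ meets a large ball with $\gamma\le\eta$, and each large ball meets at most $C(\tilde r/r)^d$ small ones.

For a constant $\lambda_1\ge1$ to be chosen, let
$$\Psi^*=\sup_{r\ge\lambda_1/n}\Psi(r,\sqrt{nr}).$$
This is finite, being at most $Cn^d$. By (A.9) with $\tilde r=u^2r$, we have $\Psi(r,u\sqrt\lambda)\le Cu^{2d}\Psi^*$ for $u\ge1$ and $r\ge\lambda_1/n$.

Let $\lambda_1/n\le r\le r_1$ and $t\ge1$. Lemma 3(i) gives
$$\sum_jP(\gamma_j(S)\le\sqrt\lambda,\ V_j>t)\le C\sum_{l\ge0}(2^lt)^{-k}\Psi(r,2^{l+2}t\sqrt\lambda)\le Ct^{2d-k}\Psi^*.$$
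The constant does not depend on $t$ or $\lambda_1$. Fix $t$ so that the right-hand side is at most $\Psi^*/2$. Take $b_0,\lambda_0,c_0$ from Lemma 4 applied with $t+1$, and fix $\lambda_1>\max\{\lambda_0,t^2\}$.

By Lemma 3(ii), the event $\{\gamma_j(S)\le\sqrt\lambda,\ V_j\le t\}$ implies $\gamma_j(\bar S_j)\le(t+1)\sqrt\lambda$. We split the latter event in two.

On the part where $\inf_{B_j}\|\bar S_j\|\ge b_0\sqrt\lambda$, Lemma 4 applies. A nonempty set lies in at most $5^d$ of the balls $B(\theta_j,2r)$. These probabilities therefore sum to at most $5^dJ/c_0$.

On the other part, (A.2) gives $\|\bar S_j(\theta_j)\|\le C\lambda$. By (A.4) its probability is at most $2P(\|\hat g(\theta_j)\|\le Cr)$. By Lemma 5 these probabilities have a bounded sum.

Thus $\Psi^*\le C+\Psi^*/2$, and so $\Psi^*\le2C$. Now apply (A.9) with $\tilde r=\max\{r,\lambda_1/n,\eta^2/n\}$ to obtain (A.8). □

### A.4 Proof of Theorem 2

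Let $P_*$ be the supremum in square brackets, and take a maximal $r$-separated set $\{\theta_j\}$. If $r>r_1$, a union bound suffices. Otherwise let $\mathcal E_j=\{\sup_{B_j}T_n>x\}$. This event is determined by the observations in $A(\theta_j,2r)$, and $P(\mathcal E_j)\le P_*$. Lemma 3(i), a dyadic split of $V_j$, and (A.8) bound the probability of interest by
$$\begin{aligned}\sum_jP(\mathcal E_j,\ \gamma_j(S)\le2n\tau)&\le C\sum_{l\ge0}\min\{P_*,2^{-lk}\}\,\Psi(r,2n\tau+2^l\sqrt\lambda)\\&\le C(1+\omega(\tau)/r)^d\sum_{l\ge0}\min\{P_*,2^{-lk}\}\,2^{2dl}.\end{aligned}$$
The last sum is at most $CP_*^{1-2d/k}$. □

### A.5 Proof of Theorem 3

Drop the subscript $n$ from the tuning parameters, and put $m=n\epsilon$ and $r=\max\{(p+1)\epsilon,\omega\}$. By Theorem 2 it is enough to prove each bound for $\sup_{B(\theta,r)\cap\Theta}D_n$, uniformly over fixed $\theta\in\Theta$. Define
$$\Gamma(\theta,\rho)=\sup_{\vartheta\in B(\theta,\rho)}\|S(\vartheta)-S(\theta)-n(g(\vartheta)-g(\theta))\|.$$
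By (A.1), $E\Gamma(\theta,\rho)\le C\sqrt{n\rho}$ for $\rho\ge1/n$. Cover $B(\theta,r)\cap\Theta$ by at most $C(r/\epsilon)^d$ balls $B(\vartheta_j,\epsilon)$ with centers in $\Theta$. On the $j$th ball, $D_n\le C\Gamma_j/m$, where $\Gamma_j=\Gamma(\vartheta_j,(p+1)\epsilon)$. Markov's inequality proves (i).

Theorem 1.4 of Talagrand (1996) states the following. If $\xi=\sup_f\sum_if(W_i)$, all $|f|\le M$, and $E\sup_f\sum_if(W_i)^2\le\sigma^2$, then
$$P(|\xi-E\xi|\ge x)\le C\exp\Big\{-\frac{x}{CM}\log\Big(1+\frac{xM}{\sigma^2}\Big)\Big\}.\tag{A.10}$$
We apply it coordinatewise to the centered increments in $\Gamma_j$, with $\sigma^2=Cm$. If $F$ is bounded, it gives
$$P(\Gamma_j\ge C\sqrt m+x)\le Ce^{-c\min\{x^2/m,\,x\}}.$$
A union bound over at most $Ce^{d\ell_n}$ balls proves (ii).

In (iii) we have $nr=o(m^s)$. Choose $M$ with $\sqrt m\le M=o(m)$ and $nr=o(M^s)$, and replace $g$ by $g1\{F\le M\}$. The sample finite differences on $B(\theta,r)$ are unchanged unless some observation in $A(\theta,2r)$ has $F>M$. This has probability at most $CnrM^{-s}=o(1)$. The population finite differences change by $O(M^{1-s})$.

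For the truncated class and $x=\delta m$ with fixed $\delta>0$, the bound (A.10) decays faster than every power of $m$. There are at most $Cm^{sd}$ balls, so (iii) follows. □

### A.6 Proof of Lemma 2

Assumption 3(b) implies that $G$ has rank $d$.

*The case $q>d$.* Since $\sup_\Theta\|\hat g-g\|=O_p(n^{-1/2})$, Assumption 3(b) places all of $\hat\Theta(\tau_n)$ within $O_p(n^{-1/2})$ of $\theta_0$. On such neighborhoods stochastic equicontinuity gives
$$\hat g(\theta)=\hat g(\theta_0)+G(\theta-\theta_0)+o_p(n^{-1/2})$$
uniformly. Let $\Pi$ be the orthogonal projection on $\{a:a'G=0\}$. Comparing with the minimizer of the linear approximation, as in Pakes and Pollard (1989), we obtain
$$\sup_{\theta\in\hat\Theta(\tau_n)}\|\sqrt n\,\hat g(\theta)-\Pi\sqrt n\,\hat g(\theta_0)\|=o_p(1).$$
The vector $\Pi\sqrt n\,\hat g(\theta_0)$ converges in law to a Gaussian vector $\zeta$ that has a density on the range of $\Pi$. This proves the last assertion of the lemma.

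The polynomial $\det\Sigma(a)$ does not vanish identically on that range, so $\det\Sigma(\zeta)>0$ almost surely. Take $\mathcal C=\{a:\det\Sigma(a)\ge c\|a\|^{2d}\}$ with $c$ small, and apply Lemma 1.

*The case $q=d$.* It suffices to show that $\inf_\Theta\|S\|=O_p(1)$. With probability tending to one, $(\theta-\theta_0)'G^{-1}\hat g(\theta)$ is bounded below by a positive constant near a small fixed sphere around $\theta_0$. By Brouwer's theorem, every sufficiently fine mollification of $\hat g$ then has a zero inside the sphere. Let $\bar\theta$ be a limit point of these zeros.

Near $\bar\theta$, the function $S$ varies only through observations with $Y_i=X_i'\bar\theta$. Almost surely no parameter value has more than $d$ such observations. Let $z^*$ be the largest $\|Z_i\|$ among them, or zero if there are none. Then $\|S(\bar\theta)\|\le dz^*$, which settles the bounded case.

In general, suppose that $2^l<z^*\le2^{l+1}$ with $l\ge0$, and put $\rho_l=d2^{l+1}/n$. Then $\|\hat g(\bar\theta)\|\le\rho_l$, and the $\rho_l$-local statistic $\max\{\|Z_i\|:W_i\in A(\theta,\rho_l)\}$ exceeds $2^l$ at $\bar\theta$. Theorem 2 with $\mathcal C=\{0\}$ and $\tau=r=\rho_l$ bounds the probability of this by $C2^{l(1-s)(1-2d/k)}$. These bounds are summable in $l$, so $z^*=O_p(1)$. □

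### A.7 Proof of Theorem 4

The set $\hat\Theta(\tau_n)$ shrinks to $\theta_0$ in probability, so (3.1) is equivalent to $\sup_{\hat\Theta(\tau_n)}D_n=o_p(1)$. Sufficiency follows from Lemma 2 and Theorem 3.

For necessity, put $m=n\epsilon$ and $\eta=n\tau$. If the stated condition fails, pass to a subsequence along which $m\le C\log\eta$, $m^s\le C\eta$, or $m^s\le C\eta^2$, in cases (i), (ii) and (iii) respectively. Then $\eta\to\infty$. For a small constant $\kappa$, let $R=\kappa\tau$ in cases (i) and (ii), and $R=\kappa n\tau^2$ in case (iii). In each case $R\to0$ and $\epsilon/R\to0$.

Let $\hat\theta$ be an exact minimizer. It exists because $\hat g$ takes finitely many values. By Lemma 2 there are fixed $\mathcal C$ and $K$ for which the event $\mathcal G=\{\hat\theta\in\hat\Theta_{\mathcal C}(K/n)\}$ eventually has probability at least $0.9$. On this event Theorem 2 applies at $\hat\theta$, with $r=R$ and a bounded leading factor.

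*Step 1: the tolerance set contains a ball.* The statistic $\Gamma(\cdot,R)$ is $R$-local, and its supremum over $B(\theta,R)$ is at most $2\Gamma(\theta,2R)$. So there is a constant $C_4$, not depending on $\kappa$, such that eventually
$$P\big(\mathcal G,\ \Gamma(\hat\theta,R)>C_4\sqrt{nR}\big)\le0.05.$$
Work on $\mathcal G$ outside this exceptional event, and let $\|u\|<R$. With probability tending to one, $B(\hat\theta,R)$ lies in $\Theta$ and in the neighborhood where $g$ is smooth. In cases (i) and (ii),
$$\|S(\hat\theta+u)\|-\|S(\hat\theta)\|\le C\kappa\eta+C_4\sqrt{\kappa\eta}.$$

In case (iii), write $S(\hat\theta\pm u)=S(\hat\theta)\pm n\,\partial g(\hat\theta)u+\varrho_\pm$, where $\|\varrho_\pm\|\le C_4\sqrt{nR}+CnR^2$. Apply (A.7) with both signs and add. The linear terms cancel. Since $\|S(\hat\theta-u)\|\ge\|S(\hat\theta)\|$, we get
$$\|S(\hat\theta+u)\|-\|S(\hat\theta)\|\le\frac{C(nR)^2}{\|S(\hat\theta)\|}+2C_4\sqrt{nR}+CnR^2.$$
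Here $nR=\kappa\eta^2$ and $\eta^3=O(\sqrt n)$. By Lemma 2 the right-hand side is at most $\eta\{\kappa^2O_p(1)+2C_4\sqrt\kappa+o(1)\}$.

In all three cases we can therefore fix $\kappa$ so that eventually
$$P\big(\mathcal G,\ B(\hat\theta,R)\subset\hat\Theta(\tau)\big)\ge0.8.\tag{A.11}$$

*Step 2: every fixed ball of this size is likely to contain a bad point.* We claim that
$$\lim_{\delta\downarrow0}\limsup_n\sup_{\theta\in\Theta}P\Big(\sup_{B(\theta,R/4)}D_n\le\delta\Big)=0.\tag{A.12}$$

In case (i), consider the points $\vartheta_j=\theta+3pj\epsilon e_1$ that lie in $B(\theta,R/4)$. There are at least $c\eta/m$ of them. Let $\psi_j(W)$ be the first coordinate of $\sum_lc_l\,g(W,\vartheta_j+l\epsilon e_1)$. The $\psi_j$ are uniformly bounded. Their supports are disjoint, because the indicator in (2.1) switches at most once along a line. The density bounds and Assumption 3(b) give $v_j:=nE\psi_j^2\asymp m$.

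All the supports lie in $A(\theta,R)$. The total variation distance between $\text{Binomial}(n,\pi)$ and $\text{Poisson}(n\pi)$ is at most $\pi$ (Barbour and Hall (1984)). At a cost of $O(R)$ we may therefore replace the observations in $A(\theta,R)$ by a Poisson process with intensity $n\,dP$. The sums $\sum_i\psi_j(W_i)$ are then independent.

For small $\delta$, multiply the intensity by $1+2\delta m\psi_j/v_j\in[0,2]$. The mean of the $j$th sum rises by $2\delta m$, and its variance is at most $2v_j$. The likelihood ratio has second moment $\exp(4\delta^2m^2/v_j)$. The Chebyshev and Cauchy–Schwarz inequalities give, for large $n$,
$$P(D_n(\vartheta_j)>\delta)\ge\tfrac14e^{-C\delta^2m}\ge\tfrac14\eta^{-1/2},$$
where the last step holds for small $\delta$ because $m\le C\log\eta$. Since $\eta^{1/2}/m\to\infty$, independence proves (A.12).

In cases (ii) and (iii) we have $m^s=O(nR)$. Fix $\delta_1>0$. With probability at least
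$$1-\exp\{-cnR(\delta_1m)^{-s}\}\ge1-\exp(-c\delta_1^{-s}),$$
some observation has $\|Z_i\|\ge\delta_1m$ and $|Y_i-X_i'\theta|<R/8$. Choose $l$ with $c_l\ne0$. The first column of $L^\epsilon_{1,p}\hat g(\theta+te_1)$ then jumps by at least $|c_l|\delta_1$ at $t=Y_i-X_i'\theta-l\epsilon$. Almost surely no other observation produces a jump at this $t$, and $L^\epsilon_{1,p}g$ is continuous. Hence $\sup_{B(\theta,R/4)}D_n\ge|c_l|\delta_1/2$, which proves (A.12).

*Step 3: the same holds for the ball around the estimator.* For large $n$ the statistic
$$T_n(\theta)=1\Big\{\sup_{B(\theta,R/2)}D_n\le\delta\Big\}$$
is $R$-local. Fix an $R/4$-net of $B(\theta,R)\cap\Theta$ of bounded size. If $T_n$ equals one somewhere on this set, then $D_n\le\delta$ on the ball of radius $R/4$ around a point of the net.

By (A.12) and Theorem 2, we can fix $\delta>0$ so that eventually $P(\mathcal G,\ T_n(\hat\theta)=1)\le0.3$. Together with (A.11), this gives $P(\sup_{\hat\Theta(\tau)}D_n>\delta)\ge1/2$ along the subsequence. Thus (3.1) fails. □
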